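# A short proof of the block Lanczos reduction of a unitary matrix to CMV-like shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a unitary matrix, and apply the block Lanczos procedure in exact arithmetic to its Hermitian part, with starting vectors $\mathbf z$ and $U\mathbf z$. Bevilacqua, Del Corso and Gemignani proved that, if there is no premature stop, the computed basis also makes the anti-Hermitian part block tridiagonal, with diagonal blocks of order two except possibly the last. We give a short proof of this theorem by writing down the action of $U$ and $U^H$ on the Krylov vectors of the Hermitian part. The same relations give the band structure, the block sizes and the rank-one property of the off-diagonal blocks of the transformed $U$. They also cover starting blocks $[Z\,|\,UZ]$ with rank drops, again provided that there is no premature stop.

**Keywords** CMV matrices, unitary matrices, block Lanczos algorithm, block tridiagonal reduction, Krylov subspaces. **MSC** 65F15

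## 1 Introduction

In [1] Bevilacqua, Del Corso and Gemignani relate the CMV form of a unitary matrix $U$ to the block Lanczos procedure for its Hermitian part $U_H$. Their main theorem [1, Theorem 2] concerns the procedure started from $[\mathbf z\,|\,U\mathbf z]$. If it does not stop prematurely, it reduces $U_H$ and the anti-Hermitian part $U_{AH}$ simultaneously to block tridiagonal form. The diagonal blocks have order two, apart from a last block of order one in odd dimension.

The five-diagonal form of a unitary matrix is older. It goes back to Bunse-Gerstner and Elsner [3], Watkins [4] and Cantero, Moral and Velázquez [5]; see [6] for the history and [7] for a Householder reduction. Its usual derivation orthonormalizes the sequence

$$\mathbf z,\ U\mathbf z,\ U^{-1}\mathbf z,\ U^2\mathbf z,\ U^{-2}\mathbf z,\ \dots \tag{1.1}$$

A recent treatment of the block analogue is given in [9]. A related connection between orthogonality on the unit circle and $2\times2$ matrix polynomials on the real line is studied in [10].

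We know of two approaches to the theorem about the Lanczos basis. The proof in [1] builds the block Krylov spaces of $U_{AH}$ and shows inductively, by tracking products of subdiagonal blocks, that they equal those of $U_H$. The block sizes come from a separate lemma based on (1.1). A similar comparison of two families of Krylov spaces is made in [2] for perturbed normal matrices.

The shortest earlier argument known to us is that of Gemignani and Robol [8, Lemma 10]. It first identifies the Lanczos basis, step by step, with the orthonormalization of (1.1), and then uses the action of $U^{\pm1}$ on that sequence. It allows several starting vectors, but it assumes that the block size never drops and that it divides the dimension. To recover the whole theorem in this way, one must add an argument for the dimensions of the spaces spanned by (1.1).

Our aim is to show that no second sequence is needed, so that both the comparison in [1] and the identification in [8] can be omitted. The matrices $U$ and $U^H$ send each of the vectors $U_H^k\mathbf z$, $U_H^kU\mathbf z$ to a combination of at most two vectors of the same family, with constant coefficients. The theorem, the lemma on block sizes and the corollary on ranks in [1] all follow from this in a few lines.

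Section 2 contains the proof. Section 3 applies it to starting blocks $[Z\,|\,UZ]$, including the rank drops left aside in [8, Section 3.3]. Section 4 records a short argument for the known invariance of the shape under a QR step whose shift is not an eigenvalue. Section 5 concludes.

## 2 Derivation of the reduction

Throughout, $U\in\mathbb C^{n\times n}$ is unitary, $\mathbf z\in\mathbb C^n$ is nonzero, and arithmetic is exact. We take the following notion from [1].

**Definition 1.** A unitary matrix is *CMV-like* if it is block tridiagonal, its diagonal blocks have order two except for a last block of order one when $n$ is odd, and its off-diagonal blocks have rank at most one.

Put $U_H=(U+U^H)/2$ and $U_{AH}=(U-U^H)/2$. The block Lanczos procedure reads as follows. In [1] the orthonormal bases are obtained from singular value decompositions; here any choice is allowed.

> **Procedure Block_Lanczos**
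>
> **Input:** $U_H$ and a nonzero starting block $D_0$.
>
> 1. Let the columns of $Q_1$ be an orthonormal basis of $\operatorname{range}(D_0)$. Set $j=1$.
> 2. Set $A_j=Q_j^HU_HQ_j$. If $[Q_1|\cdots|Q_j]$ has $n$ columns, return this matrix as $Q$, with $p=j$.
> 3. Set $W_j=U_HQ_j-Q_jA_j-Q_{j-1}B_{j-1}^H$, omitting the last term if $j=1$. If $W_j=0$, exit with a *premature stop*.
> 4. Let the columns of $Q_{j+1}$ be an orthonormal basis of $\operatorname{range}(W_j)$, and set $B_j=Q_{j+1}^HW_j$. Increase $j$ by one and go to step 2.

We take $D_0=[\mathbf z\,|\,U\mathbf z]$ and write

$$\mathbf x_k=U_H^{k-1}\mathbf z,\qquad \mathbf y_k=U_H^{k-1}U\mathbf z,\qquad k\ge1 .$$

Let $\mathcal V_m$, $m\ge 0$, be the span of the first $m$ terms of the sequence

$$\mathbf x_1,\ \mathbf y_1,\ \mathbf x_2,\ \mathbf y_2,\ \dots \tag{2.1}$$

Thus $\mathcal V_{2j}$ is the $j$-th block Krylov space of $U_H$ and $D_0$. We need only the basic property of the procedure, which does not depend on $U$ being unitary:

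**(L)** *The columns of $[Q_1|\cdots|Q_j]$ are an orthonormal basis of $\mathcal V_{2j}$. There is no premature stop if and only if (2.1) spans $\mathbb C^n$.*

For completeness we recall the standard verification. Suppose that the first assertion holds up to $j$. By the earlier steps of the recurrence, $Q_\ell^HU_HQ_j=(U_HQ_\ell)^HQ_j$ equals $B_{j-1}^H$ for $\ell=j-1$ and vanishes for $\ell<j-1$. So $W_j$ is the component of $U_HQ_j$ orthogonal to $\mathcal V_{2j}$, and
$$\mathcal V_{2j+2}=\mathcal V_{2j}+U_H\mathcal V_{2j}=\mathcal V_{2j}\oplus\operatorname{range}(W_j).$$
At a premature stop, the proper subspace $\mathcal V_{2j}$ is invariant under $U_H$ and so contains all of (2.1). If there is no such stop, then $\mathcal V_{2p}=\mathbb C^n$.

We now use the fact that $U$ is unitary.

**Lemma 1.** *For every $j\ge1$,*

$$\mathcal V_{2j}=\mathcal V_{2j-1}+U\,\mathcal V_{2j-1},\qquad \mathcal V_{2j+1}=\mathcal V_{2j}+U^H\mathcal V_{2j}. \tag{2.2}$$

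*If (2.1) spans $\mathbb C^n$, then $\dim\mathcal V_m=\min(m,n)$ for all $m$.*

*Proof.* Since $U$ commutes with $U_H$, $U^H=U^{-1}$ and $U+U^H=2U_H$, we have

$$\begin{aligned} U\mathbf x_k&=\mathbf y_k, &\qquad U\mathbf y_k&=2\mathbf y_{k+1}-\mathbf x_k,\\ U^H\mathbf y_k&=\mathbf x_k, & U^H\mathbf x_k&=2\mathbf x_{k+1}-\mathbf y_k . \end{aligned} \tag{2.3}$$

By the first row, adding $U\mathcal V_{2j-1}$ to $\mathcal V_{2j-1}$ amounts to adjoining $\mathbf y_j$. By the second row, adding $U^H\mathcal V_{2j}$ to $\mathcal V_{2j}$ amounts to adjoining $\mathbf x_{j+1}$. This is (2.2).

Suppose that $\mathcal V_{m+1}=\mathcal V_m$ for some $m\ge1$. By (2.2), one of $U$ and $U^{-1}$ maps $\mathcal V_m$ into itself, hence onto itself, so both do. As $\mathcal V_m$ contains $\mathbf z$, it then contains all of (2.1). Therefore, if (2.1) spans $\mathbb C^n$, the dimension grows from $\dim\mathcal V_1=1$ by exactly one at each step until it reaches $n$. ∎

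In particular, (2.1) spans $\mathbb C^n$ exactly when its first $n$ terms form a basis. The main theorem of [1] follows at once.

**Theorem 2.** *Apply Block_Lanczos to $U_H$ with $D_0=[\mathbf z\,|\,U\mathbf z]$. Suppose that the vectors $U_H^{k-1}\mathbf z$, $U_H^{k-1}U\mathbf z$, $k\ge1$, span $\mathbb C^n$ or, equivalently, that there is no premature stop. Then $Q$ is unitary, and $T_H=Q^HU_HQ$ and $T_{AH}=Q^HU_{AH}Q$ have the form*

$$T_H=\begin{bmatrix}A_1&B_1^H&&\\ B_1&A_2&\ddots&\\ &\ddots&\ddots&B_{p-1}^H\\ &&B_{p-1}&A_p\end{bmatrix},\qquad T_{AH}=\begin{bmatrix}A_1'&-(B_1')^H&&\\ B_1'&A_2'&\ddots&\\ &\ddots&\ddots&-(B_{p-1}')^H\\ &&B_{p-1}'&A_p'\end{bmatrix},$$

*with $p=\lceil n/2\rceil$. All blocks are $2\times2$, except that for odd $n$ the blocks $A_p,A_p'$ are $1\times1$ and the blocks $B_{p-1},B_{p-1}'$ are $1\times2$.*

*Proof.* By (L) and Lemma 1, $Q$ is unitary and $[Q_1|\cdots|Q_j]$ has $\min(2j,n)$ columns. This gives $p$ and the block sizes.

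The matrix $U_H$ maps $\mathcal V_{2j}$ into $\mathcal V_{2j+2}$ by definition. By (2.2), so does $U_{AH}=U_H-U^H$. Hence $T_H$ and $T_{AH}$ are block upper Hessenberg. The first is Hermitian and the second is anti-Hermitian, so they have the displayed form. ∎

The ranks of the off-diagonal blocks, found in [1, Corollary 1], can also be read from (2.2).

**Corollary 1.** *Under the assumptions of Theorem 2, the matrix $T=Q^HUQ$ is CMV-like. Its blocks $T_{j+1,j}$ and $T_{j,j+1}$, $1\le j<p$, have rank exactly one.*

*Proof.* The matrices $T=T_H+T_{AH}$ and $T^H$ are block tridiagonal. So for $M=U$ or $M=U^H$, the block $Q_{j+1}^HMQ_j$ is the only block of $Q^HMQ$ that can be nonzero in block rows $>j$ and block columns $\le j$. Its rank is therefore
$$\dim(\mathcal V_{2j}+M\mathcal V_{2j})-\dim\mathcal V_{2j}.$$
By (2.2), the sum $\mathcal V_{2j}+M\mathcal V_{2j}$ equals $\mathcal V_{2j+1}$ for $M=U^H$, and $U\mathcal V_{2j+1}$ for $M=U$. Thus

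$$\operatorname{rank}T_{j+1,j}=\operatorname{rank}T_{j,j+1}=\dim\mathcal V_{2j+1}-\dim\mathcal V_{2j}. \tag{2.4}$$

Since $2j<n$, the right-hand side is $1$ by Lemma 1. ∎

We close the section with three comments. The first concerns what the proof owes to earlier work. For $k=1$, relations (2.3) are a rearrangement of the two identities with which the proof in [1] begins, and that proof also uses commutativity. The alternation of $U$ and $U^{-1}$ is the idea behind (1.1) in [4, 5]. Indeed, (2.2) implies that the $\mathcal V_m$ are the classical spaces spanned by the initial segments of (1.1), although we never use this. The simplification consists in stating (2.3) for every $k$ and working with these vectors alone.

The second comment concerns the zero pattern. By Lemma 1, each $Q_j$ may be chosen with its first column in $\mathcal V_{2j-1}$. Then the first $m$ columns of $Q$ span $\mathcal V_m$ for every $m\le n$, and (2.2) gives

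$$T(2j+1:n,\ 1:2j-1)=0,\qquad T(1:2j,\ 2j+2:n)=0 \tag{2.5}$$

whenever these submatrices are nonempty. This is the five-diagonal CMV zero pattern.

The last comment concerns a premature stop at step $j$. In that case $\mathcal V_{2j+1}=\mathcal V_{2j}$, and the proof of Lemma 1 shows that $\mathcal V_{2j}$ is invariant under $U$ and $U^H$. Theorem 2 and Corollary 1 then apply to the restriction of $U$ to this space. Restarting in the orthogonal complement, as often as necessary, gives the direct sum of CMV-like matrices described in [1].

## 3 A block version of the reduction

Relations (2.3) require no linear independence, so the argument tolerates rank drops. Replace $\mathbf z$ by a nonzero matrix $Z\in\mathbb C^{n\times s}$. Let $\mathcal V_m$ now be the span of the columns of the first $m$ terms of
$$Z,\ UZ,\ U_HZ,\ U_HUZ,\ U_H^2Z,\ \dots,$$
and put $d_m=\dim\mathcal V_m-\dim\mathcal V_{m-1}$.

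**Theorem 3.** *Suppose that Block_Lanczos, applied to $U_H$ with $D_0=[Z\,|\,UZ]$, has no premature stop. Then $Q^HU_HQ$, $Q^HU_{AH}Q$ and $T=Q^HUQ$ are block tridiagonal, with $j$-th diagonal block of order $d_{2j-1}+d_{2j}$. Moreover,*

$$\operatorname{rank}T_{j+1,j}=\operatorname{rank}T_{j,j+1}=d_{2j+1}\quad(1\le j<p),\qquad \operatorname{rank}Z=d_1\ge d_2\ge\cdots .$$

*Proof.* Property (L) and relations (2.3) and (2.2) hold with the same proofs. The block sizes follow from (L). The block tridiagonal form and formula (2.4) were deduced from (L) and (2.2) alone, so they remain valid.

It remains to show that $d_{m+1}\le d_m$. Let $G=U$ for odd $m$ and $G=U^H$ for even $m$. By (2.2), $\mathcal V_{m+1}=\mathcal V_m+G\mathcal V_m$ and $G^{-1}\mathcal V_{m-1}\subseteq\mathcal V_m$, the latter being trivial for $m=1$. Hence $\mathcal V_{m-1}\subseteq\mathcal V_m\cap G\mathcal V_m$, and

$$\dim\mathcal V_{m+1}=2\dim\mathcal V_m-\dim(\mathcal V_m\cap G\mathcal V_m)\le2\dim\mathcal V_m-\dim\mathcal V_{m-1}.$$

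This is the required inequality. ∎

## 4 Preservation of the shape under a QR step

The invariance of the CMV shape under the QR algorithm is due to [3], and is reproved in [1, Theorem 4] by means of the Nullity Theorem. It is enough to apply the familiar staircase argument (see [11]) to both the matrix and its inverse. An infinitesimal form of this device appears in [7, Proposition 4.4]. We include the argument only to complete the account.

**Theorem 4.** *Let $T_0\in\mathbb C^{n\times n}$ be unitary, and suppose that $\gamma$ is not an eigenvalue of $T_0$. Let $T_0-\gamma I=PR$ with $P$ unitary and $R$ upper triangular, and put $T_1=RP+\gamma I$. If $T_0$ is CMV-like, then so is $T_1$. If $T_0$ has the zero pattern (2.5), then so has $T_1$.*

*Proof.* The matrix $R$ is invertible, and $T_1=P^HT_0P=RT_0R^{-1}$ is unitary. Taking inverses gives $T_1^H=RT_0^HR^{-1}$. For any matrix $M$ and any indices $r,c$,

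$$(RMR^{-1})(r:n,\,1:c)=R(r:n,\,r:n)\;M(r:n,\,1:c)\;R(1:c,\,1:c)^{-1}.$$

Take $M=T_0$ and $M=T_0^H$. It follows that every lower left and every upper right corner submatrix has the same rank in $T_1$ as in $T_0$. Both Definition 1 and (2.5) amount to requiring that certain such submatrices have rank zero or rank at most one. ∎

## 5 Conclusion and future work

In the absence of a premature stop, the simultaneous reduction theorem of [1] follows from the four relations (2.3) and the basic property of the Lanczos procedure. The same relations determine the ranks of the off-diagonal blocks and cover starting blocks $[Z\,|\,UZ]$ with rank drops.

All our statements concern exact arithmetic. It would be interesting to know whether an approximate form of (2.2) gives useful bounds on the entries of the computed $Q^HU_{AH}Q$ outside the band.
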